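# Faithful Ranking and Most General Concept Abduction Are Uncomputable in $\mathcal{ALE}$ with a General TBox

Claude

*Autonomous unpublished manuscript*

## Abstract

A logic-based matchmaker ranks an offer by what must still be hypothesized for it to meet a request, and returns the hypothesis as an explanation. This method was developed for the Description Logic $\mathcal{ALN}$ with acyclic TBoxes. We show that its exact form cannot be extended to $\mathcal{FLE}$ or $\mathcal{ALE}$ with general TBoxes, even when the TBox is fixed.

First, no computable penalty function is *faithful*, that is, ties offers that need the same hypotheses and strictly prefers offers that need less. Second, the subsumption-maximal solutions of a Concept Abduction Problem can encode any co-recursively enumerable set. Recognizing such a solution is $\Pi^0_1$-complete, and deciding whether one exists is $\Sigma^0_2$-complete. No algorithm finds one even when it is promised to exist and be unique. In $\mathcal{ALE}$ and $\mathcal{ALEN}$, the second result also holds for Concept Difference, and for Concept Contraction with a subsumption-maximal give-up.

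For $\mathcal{ALN}$ with arbitrary general TBoxes, in contrast, a faithful rational-valued penalty function is computable, and the existence of maximal abductive solutions is decidable.

## 1. Introduction

In an electronic marketplace, a supply rarely implies everything that a demand asks for. Subsumption and satisfiability tests therefore leave the user with many compatible supplies and no order among them. Di Noia, Di Sciascio, and Donini (2007) proposed to fill this gap with Concept Abduction. Given a supply $C$ and a demand $D$, one looks for a hypothesis $H$, consistent with $C$, such that $C\sqcap H$ is subsumed by $D$. The less one must assume, the better the match. Concept Contraction plays a similar part for conflicting offers.

Their algorithms handle $\mathcal{ALN}$ with acyclic TBoxes and return syntactically irreducible answers. Their aims are broader. They define the services for any Description Logic (DL) and any TBox, and they give a semantic optimality criterion, maximality under subsumption. They want a score that ignores irrelevant details and improves with relevant ones. They name more expressive DLs as the next step.

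The first constructor one would like to have is qualified existential quantification, as in $\exists\mathtt{hasSoftware}.\mathtt{WordProcessor}$. Subsumption remains decidable with it, so one might expect only a higher running time. We show that, with general TBoxes, computability itself is lost. Our contributions are:

- a formal version of the relevance requirement, and a fixed $\mathcal{FLE}$ TBox and demand for which no computable penalty function on $\mathcal{FLE}$ or $\mathcal{ALE}$ meets it (Theorem 1);
- a fixed $\mathcal{FLE}$ TBox over which the maximal abductive solutions in these two DLs realize every co-r.e. set (Theorem 2);
- the same realization for Concept Difference and Concept Contraction, including in $\mathcal{ALEN}$, and the exact degrees of the associated problems (Theorem 3, Corollary 1);
- decision procedures for ranking and maximal abduction in $\mathcal{ALN}$ with general TBoxes (Theorem 4).

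Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines faithful penalties. Section 5 encodes computations as hypotheses, and Sections 6–8 apply the encoding to ranking, abduction and contraction. Section 9 treats $\mathcal{ALN}$.

## 2. Related Work on Abduction and Matchmaking

Tableau methods for Concept Abduction were given for $\mathcal{ALN}$ by Colucci et al. (2004), and for more expressive DLs by Di Noia et al. (2009). Colucci et al. (2010) expressed several optimal non-standard services in one second-order framework, with a sufficient condition for termination. Colucci and Donini (2012) implemented that strategy for $\mathcal{EL}$ and $\mathcal{ALN}$. By our results, no calculus can always terminate with a maximal solution, when there is one, in $\mathcal{ALE}$ with general TBoxes. Concept Difference is due to Teege (1994).

Much other work restricts the vocabulary of hypotheses. Bienvenu (2008) studies the $\mathcal{EL}$ family. Koopmann et al. (2020) compute weakest hypotheses by moving to a language with disjunction and fixpoints. Koopmann (2021) shows that flat signature-based ABox abduction is undecidable in $\mathcal{ALCF}$. There, hypotheses are arbitrary graphs over a restricted signature. Here they are concepts and may use every symbol, including all auxiliary symbols of a reduction. In particular, $D$ itself is a solution whenever there is any. Ruling out such shortcuts is the main difficulty in our proofs.

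Related undecidability results concern query inseparability (Botoeva et al., 2019) and the separation of data examples by concepts (Funk et al., 2019). Among our ingredients, the interaction of universal and existential quantifiers is the known source of NP-hardness in $\mathcal{FLE}$ (Donini et al., 1992). Products and canonical models are standard, and Section 5.2 borrows the idea of a tree-walking automaton (Aho & Ullman, 1971). Baader, Fernández Gil, and Pensel (2018) used tree automata for non-standard inferences in $\mathcal{FL}_0$ with general TBoxes, and Section 9 is in the same spirit.

## 3. Description Logics Basics

### 3.1 Languages and Reasoning Services

$\mathcal{FLE}$ concepts are built from $\top$ and concept names with $\sqcap$, $\forall r.C$ and $\exists r.C$. $\mathcal{ALE}$ adds $\bot$ and negated names. $\mathcal{ALEN}$ further adds $(\geq n\,r)$ and $(\leq n\,r)$, and $\mathcal{ALN}$ is $\mathcal{ALEN}$ without $\exists r.C$.

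A TBox is a finite set of arbitrary concept inclusions. All these DLs are contained in $\mathcal{ALCN}$, where satisfiability and subsumption with respect to a TBox are decidable (Buchheit, Donini, & Schaerf, 1993). Throughout, satisfiability, $\sqsubseteq$ and $\equiv$ refer to the TBox under discussion. A member $H$ of a set of concepts is *maximal* if every member that subsumes $H$ is equivalent to $H$.

**Definition 1** (Di Noia et al., 2007; Teege, 1994) *Fix a DL $\mathcal L$ and a TBox $\mathcal T$. All concepts range over $\mathcal L$.*

1. *A* solution *of the Concept Abduction Problem $\langle\mathcal L,C,D,\mathcal T\rangle$ is a concept $H$ such that $C\sqcap H$ is satisfiable and $C\sqcap H\sqsubseteq D$. The set of solutions is $SOL(C,D)$.*
2. *If $D\sqsubseteq C$, the* difference *$D-C$ consists of the maximal concepts $H$ with $C\sqcap H\equiv D$.*
3. *A* contraction *of $D$ against $N$ is a pair $\langle G,K\rangle$ such that $D\equiv G\sqcap K$ and $K\sqcap N$ is satisfiable. We call it* optimal *if the give-up $G$ is maximal among the give-ups of all contractions.*

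### 3.2 Serial TBoxes

Call a TBox *serial* if it is in $\mathcal{FLE}$, its only roles are $a$ and $b$, and it contains $\top\sqsubseteq\exists a.\top\sqcap\exists b.\top$. Fix such a TBox $\mathcal T$, with signature $\Sigma$. A *positive* concept is an $\mathcal{FLE}$ concept over $\Sigma$.

Positive concepts stay true when names are enlarged. When $a$ and $b$ are serial, a positive concept holds everywhere if all its names are *full* (true everywhere), and nowhere if one of its names is empty. In particular, every positive concept is satisfiable.

A *line model* has domain $\mathbb N$ and interprets both $a$ and $b$ as the successor relation. A positive concept holds at its point $0$ exactly when each name occurring at quantifier depth $d$ is true at $d$.

For an $\mathcal{ALEN}$ concept $H$, obtain $H^+$ by replacing with $\top$ each outermost subconcept that is $\bot$, a negated name, a number restriction, a name outside $\Sigma$, or a quantification over a role outside $\Sigma$. Then $H^+$ is positive and $H\sqsubseteq H^+$.

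**Lemma 1** *Let $C$ and $D$ be positive.*

*(a) If an $\mathcal{ALE}$ concept $H$ is in $SOL(C,D)$, then so is $H^+$.*

*(b) If an $\mathcal{ALEN}$ concept $H$ subsumes $C$, then $H\equiv H^+$.*

*Proof.* (a) Let $d$ satisfy $C\sqcap H^+$ in a model $\mathcal I$, and let $d'$ satisfy $C\sqcap H$ in a model $\mathcal J$. Add to $\mathcal I$ a separate point $*$ that has $a$- and $b$-loops and belongs to all names. It satisfies every positive concept.

On $\Delta^{\mathcal I}\times\Delta^{\mathcal J}$, interpret $\Sigma$ as in the direct product. Read other names from the second coordinate. For any other role $t$, link $(x,y)$ to $(*,y')$ whenever $(y,y')\in t^{\mathcal J}$. Structural induction gives two facts.

- A positive concept holds at $(x,y)$ iff it holds at both $x$ and $y$. The case of $\forall$ uses seriality.
- For $E$ in $\mathcal{ALE}$, if $x$ satisfies $E^+$ and $y$ satisfies $E$, then $(x,y)$ satisfies $E$.

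By the first fact the product is a model of $\mathcal T$. By the second, $(d,d')$ satisfies $C\sqcap H$, and hence $D$. So $d$ satisfies $D$.

(b) Consider models containing $k\geq1$ points that belong to all names of $\Sigma$ and have exactly these $k$ points as $a$- and $b$-successors. Let the points also agree on all other names and successors. They satisfy the same concepts, among them $C$ and hence $H$. So they satisfy each subconcept replaced in forming $H^+$.

We are free to choose $k$, the other names, and the other successors, which may lie in any model of $\mathcal T$. Some choice falsifies the replaced subconcept unless it is $(\geq0\,r)$, $(\geq1\,a)$, $(\geq1\,b)$, or $\forall t.E$ with $E\equiv\top$. All of these are equivalent to $\top$. ∎

A *step* is an $a$-edge followed by a $b$-edge. We use four quantifiers over steps:
$$\Box E=\forall a.\forall b.E,\qquad \Diamond E=\exists a.\exists b.E,\qquad \langle1\rangle E=\exists a.\forall b.E,\qquad \langle2\rangle E=\forall a.\exists b.E.$$
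For $p\in\{1,2\}$ they satisfy
$$\langle1\rangle E\sqcap\langle2\rangle E'\sqsubseteq\Diamond(E\sqcap E'),\qquad \Box E\sqcap\langle p\rangle E'\sqsubseteq\langle p\rangle(E\sqcap E'),\qquad \langle p\rangle E\sqsubseteq\Diamond E.\tag{1}$$

A tree model is *generic* if every node has, for each $r\in\{a,b\}$, an $r$-child such that every positive concept true at that child is true at all its $r$-siblings. Looking at these children gives the following property, in which quantifiers are applied to sets of nodes.

> **(G)** Let $\heartsuit$ be $\Box$, $\langle1\rangle$ or $\langle2\rangle$, and let $\mathcal E$ be any set of positive concepts. In a generic tree $\mathcal M$, a node in $\heartsuit\bigl(\bigcup_{E\in\mathcal E}E^{\mathcal M}\bigr)$ satisfies $\heartsuit E$ for a single $E\in\mathcal E$.

**Lemma 2** *For every positive $H$ there is a generic tree model of $\mathcal T$ whose root satisfies exactly those positive concepts that subsume $H$. We call it the* tree of $H$.

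*Proof.* A *theory* is a set of positive concepts that contains $\top$ and is closed under conjunction and positive subsumers. Label the root with the theory generated by $H$. For a node labeled $\Gamma$, the set $\Gamma_r=\{E\mid\forall r.E\in\Gamma\}$ is a theory. For each $\exists r.E\in\Gamma$, create an $r$-child labeled with the theory generated by $\Gamma_r\cup\{E\}$. The child for $\exists r.\top$ has label $\Gamma_r$, which is contained in the labels of its $r$-siblings. Interpret names by the labels.

By induction, a node satisfies a positive concept iff the concept is in its label. For $\forall r.E$, use the child labeled $\Gamma_r$. For $\exists r.E$, suppose $E$ is in the label of the child created for $\exists r.E_0$. Then $E_0\sqcap E_1\sqsubseteq E$ for some $E_1\in\Gamma_r$. So $\exists r.E_0\sqcap\forall r.E_1\sqsubseteq\exists r.E$, and $\exists r.E\in\Gamma$. The other cases are immediate, and all claims follow. ∎

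## 4. Faithful Penalty Functions

Fix $\mathcal L$, a TBox and a demand $D$. A *potential match* is a concept $C$ with $C\sqcap D$ satisfiable. Abduction compares potential matches without any choice of weights or syntax.

**Definition 2** *For potential matches, write $C_1\preceq C_2$ if every $H\in SOL(C_2,D)$ is subsumed by some $H'\in SOL(C_1,D)$. A penalty function $\pi$, from potential matches to a linearly ordered set, is* faithful *if $C_1\preceq C_2$ implies $\pi(C_1)\leq\pi(C_2)$, with strict inequality when $C_2\not\preceq C_1$.*

Thus $C_1\preceq C_2$ says that whatever completes $C_2$, the same or less completes $C_1$. In $\mathcal{FLE}$ it simply means $SOL(C_2,D)\subseteq SOL(C_1,D)$.

**Example 1** Take the axiom $\mathtt{Fast}\sqcap\forall\mathtt{hasCPU}.\mathtt{Intel}\sqsubseteq\mathtt{Gaming}$ and the demand $\mathtt{Gaming}$. A faithful function strictly prefers the supply $\mathtt{Fast}$ to $\top$, because the hypothesis $\forall\mathtt{hasCPU}.\mathtt{Intel}$ completes only the former. It ties $\mathtt{Fast}$ with $\mathtt{Fast}\sqcap\mathtt{Black}$.

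Di Noia et al. (2007) discuss relevant and irrelevant details informally, at the end of their Section 4 and after their Proposition 4. Definition 2 is our formalization. We allow more values than their nonnegative integers, and the requirement can then always be met.

**Proposition 1** *A faithful function with positive rational values always exists. If $\preceq$ is decidable, a computable one exists.*

*Proof.* The relation $\preceq$ is a preorder. Enumerate the potential matches and assign values in turn. If a match is tied under $\preceq$ with an earlier one, copy that value. Otherwise choose a positive rational above the values of all earlier strictly better matches and below those of all earlier strictly worse ones. Transitivity and density make this possible. ∎

## 5. Computations as Hypotheses

We construct a serial TBox $\mathcal T_0$ in two parts. The first detects faults in a described computation. The second checks that a description is complete. In axiom schemes, $r$ ranges over $\{a,b\}$ and $p$ over $\{1,2\}$.

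Let $W_0,W_1,\dots$ be a standard enumeration of the r.e. subsets of $\mathbb N$. Fix a deterministic Turing machine $M$ whose input letters are the four subsets of $\{I,J\}$. It accepts $w_0w_1\cdots w_k$ iff there are exactly one $e$ with $J\in w_e$ and exactly one $n$ with $I\in w_n$, and $n\in W_e$.

The machine starts on an end marker in cell $0$, never moves left of it, and never writes the blank $\beta$. It accepts by returning to cell $0$ in a special state. Halting configurations repeat forever.

Configurations are then words in $(\Theta\setminus\{\beta\})^*\beta^\omega$, where $\Theta$ consists of the tape symbols and the state–symbol pairs. Initial configurations have the form $\mathit{init}\,w\,\beta^\omega$, and accepting ones begin with a letter $\mathit{acc}\neq\mathit{init}$. For a fixed function $f$,
$$\mathrm{next}(c)(j)=f\bigl(c(j-1),c(j),c(j+1)\bigr),$$
where $c(-1)$ is a new symbol $\#\notin\Theta$.

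### 5.1 Combs and Faults

We use concept names $O,I,J,\mathsf{Err}$, and *letter names* $[\lambda]_1,[\lambda]_2$ for $\lambda\in\Theta\cup\{\#\}$. Below, $\theta$ and $\eta$ range over $\Theta$. The input is given by
$$\mathit{In}_{e,n}=O\sqcap\Box^{e+2}J\sqcap\Box^{n+2}I.$$

**Definition 3** *The $p$-rows $E$ and the $p$-combs $U$ are the concepts generated by*
$$E::=[\beta]_p\ \mid\ [\theta]_p\sqcap\langle p\rangle E,\qquad U::=[\#]_p\sqcap\langle p\rangle[\mathit{acc}]_p\ \mid\ [\#]_p\sqcap\langle p\rangle E\sqcap\langle p\rangle U.$$

A row describes an infinite word by repeating its final $\beta$. A comb describes a list $c_0,\dots,c_{m-1}$ of such words, followed by the letter $\mathit{acc}$. The symbols $U_1$ and $U_2$ always denote a 1-comb and a 2-comb. By (1), their conjunction pairs every branch of $U_1$ with every branch of $U_2$. This lets a finite automaton compare consecutive configurations.

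The first axioms of $\mathcal T_0$ are seriality and
$$[\beta]_p\sqsubseteq\langle p\rangle[\beta]_p,\qquad \mathsf{Err}\sqsubseteq\forall r.\mathsf{Err}\sqcap[\#]_p\sqcap[\theta]_p,$$
$$\exists r.\mathsf{Err}\sqsubseteq\mathsf{Err},\qquad \exists r.O\sqsubseteq\mathsf{Err},\qquad [\#]_p\sqcap[\theta]_p\sqsubseteq\mathsf{Err}.$$
Note that $\mathsf{Err}$ is subsumed by every comb.

A *fault* is a sequence of one of the following forms, where $\{p,q\}=\{1,2\}$ and $j\geq0$.

- **(F1)** $[\#]_p\sqcap[\#]_q,\ \ [\theta_0]_p\sqcap[\#]_q,\ \ [\theta_1]_p\sqcap[\eta_0]_q,\ \dots,\ [\theta_{j+1}]_p\sqcap[\eta_j]_q$, where $\eta_j\neq f(\theta_{j-1},\theta_j,\theta_{j+1})$ and $\theta_{-1}=\#$.
- **(F2)** $O,\ [\theta_0]_p,\dots,[\theta_j]_p$, where $\theta_0\cdots\theta_j$ is not a prefix of an initial configuration.
- **(F3)** $O,\ [\theta_0]_p,\dots,[\theta_{j-1}]_p,\ [\theta_j]_p\sqcap X$, where $X\in\{I,J\}$ and $\theta_j$ is not an input letter containing $X$.

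A fault *occurs at* $x$ if its members hold in turn along some path of steps starting at $x$. The faults form a regular language over a finite alphabet of concepts. Take a finite automaton for it, with initial state $s_0$, and a name $Q_s$ for each state $s$. For each transition from $s$ to $s'$ on $E$, add $E\sqcap\Diamond Q_{s'}\sqsubseteq Q_s$. If $s'$ is final, also add $E\sqsubseteq Q_s$. Finally add $Q_{s_0}\sqsubseteq\mathsf{Err}$.

In every model, $\mathsf{Err}$ holds wherever a fault occurs. Conversely, if no fault occurs in an interpretation, the least extensions of the $Q_s$ satisfying the transition axioms leave $Q_{s_0}$ empty.

### 5.2 A Sequential Check

A bottom-up recognizer for combs would not serve for ranking. A hypothesis could assert an intermediate state of the recognizer and omit the rows below it. We instead check the combs by one sequential walk. Asserting any state of a successful walk then completes the walk without its start signal.

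The *control names* are $\mathsf{Go}_p,\mathsf{Ret}_p,\mathsf{Dn}_p,\mathsf{Up}_p$ and $\mathsf{Done}$. The remaining axioms of $\mathcal T_0$ are as follows, where $\mathsf{Go}_3$ in (C8) stands for $\mathsf{Done}$.

$$\begin{array}{llll}
\text{(C1)}&\mathsf{Go}_p\sqsubseteq\forall r.\mathsf{Go}_p &\text{(C5)}&[\beta]_p\sqcap\mathsf{Dn}_p\sqsubseteq\mathsf{Up}_p\\
\text{(C2)}&\mathsf{Go}_p\sqcap[\#]_p\sqcap\langle p\rangle[\mathit{acc}]_p\sqsubseteq\mathsf{Ret}_p\quad &\text{(C6)}&[\theta]_p\sqcap\langle p\rangle\mathsf{Up}_p\sqsubseteq\mathsf{Up}_p\\
\text{(C3)}&[\#]_p\sqcap\langle p\rangle\mathsf{Ret}_p\sqsubseteq\Box\mathsf{Dn}_p &\text{(C7)}&[\#]_p\sqcap\langle p\rangle\mathsf{Up}_p\sqsubseteq\mathsf{Ret}_p\\
\text{(C4)}&[\theta]_p\sqcap\mathsf{Dn}_p\sqsubseteq\Box\mathsf{Dn}_p &\text{(C8)}&O\sqcap\mathsf{Ret}_p\sqsubseteq\mathsf{Go}_{p+1}
\end{array}$$

The walk goes to the end of the first comb and returns, moving down and up each row on the way. It then does the same for the second comb.

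**Lemma 3** *(a) If, in a model of $\mathcal T_0$, some instance of $\mathit{In}_{e,n}\sqcap U_1\sqcap U_2$ is outside $\mathsf{Err}$, then $n\in W_e$.*

*(b) If $n\in W_e$, then for some $U_1,U_2$ this concept has an instance in a model of $\mathcal T_0$ where $\mathsf{Err}$ and all control names are empty.*

*Proof.* (a) Let $x$ be such an instance. No point reachable from $x$ is in $\mathsf{Err}$, so no fault occurs at such a point. Let $U_p$ describe $c^p_0,\dots,c^p_{m_p-1}$.

Say that $x$ *$p$-spells* $\lambda_0\cdots\lambda_k$ if it satisfies $[\lambda_0]_p\sqcap\langle p\rangle([\lambda_1]_p\sqcap\langle p\rangle(\cdots[\lambda_k]_p))$. Then $x$ $p$-spells $\#^{m_p+1}\mathit{acc}$, and every finite prefix of $\#^{i+1}c_i^p$ for $i<m_p$. By (1), each spelled word appears along a path of steps from $x$. Moreover, a 1-spelled word and a 2-spelled word of equal length appear along a common path.

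By (F2), $m_p\geq1$ and $c_0^p$ is an initial configuration. By (F3), its input has $J$ at position $e$ and $I$ at position $n$.

Let $\{p,q\}=\{1,2\}$ and $i<m_p$. Pair the branch for row $i$ of $U_p$ with the branch of $U_q$ that begins with exactly $i+2$ symbols $\#$. Since (F1) does not occur $i$ steps along the common path,
$$c^q_{i+1}=\mathrm{next}(c_i^p)\ \text{ if }i+1<m_q,\qquad \mathrm{next}(c_i^p)(0)=\mathit{acc}\ \text{ if }i+1=m_q.$$
Put $m=\min(m_1,m_2)$. By induction on $i<m$, the words $c_i^1,c_i^2$ are, in some order, the $i$-th configurations of the runs from $c_0^1$ and $c_0^2$. One of these runs accepts at time $m$. Hence $n\in W_e$.

(b) Let $c_0,\dots,c_m$ be an accepting run on an input with $J$ at $e$ and $I$ at $n$. Let both combs describe $c_0,\dots,c_{m-1}$. Form a tree with a path $\sigma_0,\dots,\sigma_m$ labeled $\#$, and attach below each $\sigma_i$ an infinite path labeled $c_i$.

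The model has *main points* $(u,v)$, where $u,v$ are nodes of equal depth, and intermediate points $(u',v)$, where $u'$ is one level deeper than $v$. An $a$-edge leads from a main point $(u,v)$ to $(u',v)$ for each child $u'$ of $u$. A $b$-edge leads from an intermediate point $(u',v)$ to $(u',v')$ for each child $v'$ of $v$. Any point lacking an $a$- or $b$-successor is linked by that role to an unlabeled sink with both loops.

Put a main point $(u,v)$ in $[\lambda]_1$ if $u$ has label $\lambda$, and in $[\lambda]_2$ if $v$ does. Let $O=\{(\sigma_0,\sigma_0)\}$. Let $J$ and $I$ consist of the main points of depth $e+2$ and $n+2$ respectively.

On properties of coordinate $p$, the quantifier $\langle p\rangle$ means "for some child". So $(\sigma_0,\sigma_0)$ satisfies $\mathit{In}_{e,n}\sqcap U_1\sqcap U_2$, and the blank axioms hold. A fault (F2) or (F3) would have to read $c_0$. A fault (F1) would have to start at some $(\sigma_i,\sigma_i)$ and compare $c_i$ with $c_{i+1}$. Thus no fault occurs.

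Give the $Q_s$ their least extensions, and leave $\mathsf{Err}$ and the control names empty. The axioms of Section 5.1 hold. Each of (C1)–(C8) holds because its left side contains a control name. ∎

**Lemma 4** *(a) With respect to $\mathcal T_0$, $\mathsf{Go}_1\sqcap O\sqcap U_1\sqcap U_2\sqsubseteq\mathsf{Done}$ for all $U_1,U_2$.*

*(b) Let $\mathcal M$ be a generic tree model of $\mathcal T_0$ whose root satisfies no concept $U_1\sqcap U_2$. Then the control names other than $\mathsf{Done}$ can be enlarged so that $\mathsf{Go}_1$ becomes full and $\mathcal T_0$ still holds.*

*Proof.* (a) Induction on rows, using (1) and (C4)–(C6), gives $\mathsf{Dn}_p\sqcap E\sqsubseteq\mathsf{Up}_p$. Induction on combs, using (C1)–(C3) and (C7), then gives $\mathsf{Go}_p\sqcap U_p\sqsubseteq\mathsf{Ret}_p$. Apply (C8) twice.

(b) The root is outside $\mathsf{Err}$, so $\mathsf{Err}$ is empty. Hence $O$ holds at most at the root, and no node satisfies both $[\#]_p$ and some $[\theta]_p$. Let $p_0$ be least such that the root satisfies no $p_0$-comb.

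For each $p\leq p_0$ define three sets in $\mathcal M$. The sets $\mathit{Row}$ and $\mathit{Comb}$ contain the nodes satisfying some $p$-row and some $p$-comb respectively. The set $\mathit{Below}$ is the least set that contains all step-successors of $x$ whenever

1. $x$ satisfies $[\#]_p\sqcap\langle p\rangle U$ for some $p$-comb $U$, or
2. $x\in\mathit{Below}$ and $x$ satisfies some $[\theta]_p$.

Make $\mathsf{Go}_p$ full. Add $\mathit{Comb}$ to $\mathsf{Ret}_p$, add $\mathit{Below}$ to $\mathsf{Dn}_p$, and add $\mathit{Below}\cap\mathit{Row}$ to $\mathsf{Up}_p$.

Only (C1)–(C8) need checking. Axioms (C1), (C2), (C4) and (C5) follow from the definitions and their validity in $\mathcal M$. For (C3), property (G) shows that a node satisfying the new left side either satisfied the old one or meets condition 1.

For (C6) and (C7), it suffices to consider a node $x$ that satisfies $\langle p\rangle\mathsf{Up}_p$ now but did not in $\mathcal M$. By (G), $x$ satisfies $\langle p\rangle E$ for some $p$-row $E$. Also, some step-successor of $x$ is in $\mathit{Below}$. As $\mathcal M$ is a tree, $x$ meets condition 1 or 2.

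- If $x$ satisfies some $[\theta]_p$, it must meet condition 2. Then $x\in\mathit{Below}\cap\mathit{Row}$, which gives (C6).
- If $x$ satisfies $[\#]_p$, it must meet condition 1. Then $x\in\mathit{Comb}$, which gives (C7).

Finally, (C8) holds for $p<p_0$ because $\mathsf{Go}_{p+1}$ is full. It holds for $p\geq p_0$ because the root was not added to $\mathsf{Ret}_p$. ∎

## 6. Abduction-Based Ranking Is Uncomputable

Let $\mathcal T_1=\mathcal T_0\cup\{\mathsf{Err}\sqsubseteq\mathsf{Done}\}$.

**Theorem 1** *Let $\mathcal L$ be $\mathcal{FLE}$ or $\mathcal{ALE}$. For the TBox $\mathcal T_1$ and the demand $\mathsf{Done}$, the relation $\preceq$ is undecidable. So is the relation $\pi(C_1)<\pi(C_2)$, for every faithful $\pi$. In particular, no faithful penalty function with integer or rational values is computable.*

*Proof.* Let $C=\mathit{In}_{e,n}$ and $C'=C\sqcap\mathsf{Go}_1$. Both are potential matches. If $H\in SOL(C,\mathsf{Done})$, then Lemma 1(a) and the satisfiability of positive concepts give $H^+\in SOL(C',\mathsf{Done})$. So $C'\preceq C$. We show that $C\preceq C'$ iff $n\notin W_e$.

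Suppose $n\in W_e$, and take the combs of Lemma 3(b). By Lemma 4(a), $U_1\sqcap U_2$ is a solution for $C'$. The model of Lemma 3(b) satisfies $\mathcal T_1$, and it shows that no subsumer of $U_1\sqcap U_2$ is a solution for $C$. Thus $C\not\preceq C'$.

Suppose $n\notin W_e$, and let $H$ be a solution for $C'$. Then so is $H^+$. Assume that $H^+$ is not a solution for $C$. The root of the tree of $C\sqcap H^+$ is then outside $\mathsf{Done}$, and hence outside $\mathsf{Err}$. By Lemma 3(a), it satisfies no $U_1\sqcap U_2$. Apply Lemma 4(b). Since $\mathsf{Err}$ and $\mathsf{Done}$ are unchanged, we obtain a model of $\mathcal T_1$. Its root satisfies $C'\sqcap H^+$ but not $\mathsf{Done}$, a contradiction. Thus $C\preceq C'$.

For faithful $\pi$, it follows that $\pi(C')<\pi(C)$ iff $n\in W_e$. ∎

**Remark 1** Di Noia et al. (2007, Example 2) also reward a supply for sharing consequences with the demand. Allowing such rewards to break ties does not avoid Theorem 1, because $C$ and $C'$ share only trivial consequences with $\mathsf{Done}$. Indeed, Lemma 1(b) and the line model whose only nonempty name is $\mathsf{Done}=\{0\}$ show that every subsumer of $\mathsf{Done}$ is equivalent to $\top$ or $\mathsf{Done}$. Moreover $C'\not\sqsubseteq\mathsf{Done}$, by the line model with $\mathsf{Go}_1$ full, the three input marks in place, and all other names empty.

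## 7. Most General Concept Abduction

To control all maximal solutions, we arrange that every unintended solution can be weakened. The device is a name $Z$ for which $Z,\Box Z,\Box^2Z,\dots$ are strictly weaker and weaker, yet equivalent once conjoined with the supply.

Let $\mathcal T_2$ extend $\mathcal T_0$ with new names $Y,Z,R,F,V$ and the following axioms, where $X$ ranges over the concept names of $\mathcal T_2$.

$$\begin{array}{l}
Y\sqsubseteq\Box Y,\qquad \mathsf{Go}_1\sqcap\Box Y\sqsubseteq Y,\qquad \mathsf{Go}_1\sqcap\Box^2I\sqsubseteq Y,\\[2pt]
Z\sqsubseteq\Box Z,\qquad \mathsf{Go}_1\sqcap\Box Z\sqsubseteq Z,\qquad \mathsf{Err}\sqsubseteq Z,\\[2pt]
R\sqsubseteq\mathsf{Go}_1,\qquad \exists r.R\sqsubseteq F,\qquad \exists r.F\sqsubseteq F,\qquad F\sqsubseteq\forall r.F\sqcap X\quad(X\neq O,J),\\[2pt]
\exists r.V\sqsubseteq V,\qquad X\sqsubseteq V\quad(X\neq R,\mathsf{Go}_1),
\end{array}$$
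$$R\sqcap\mathsf{Done}\sqcap Y\sqcap Z\sqsubseteq F.\tag{2}$$

The name $V$ is needed only in Section 8. The supply is $R$. The demands and the intended solutions are
$$D_e=F\sqcap O\sqcap\Box^{e+2}J,\qquad H_{e,n}=\mathsf{Err}\sqcap\mathit{In}_{e,n}.$$

Fix $e$. In this section, "solution" means a member of $SOL(R,D_e)$. Call the concepts $\Box^mY$ and $\Box^{m+2}I$, for $m\geq0$, the *$Y$-forms*. A *standard* concept is
$$O\sqcap\Box^{e+2}J\sqcap P\sqcap Y'\sqcap\Box^kZ,$$
where $P$ is $\mathsf{Done}$ or some $U_1\sqcap U_2$, $Y'$ is a $Y$-form, and $k\geq0$.

**Lemma 5** *Every standard concept is a solution. Every $\mathcal{ALE}$ solution is subsumed by a standard concept.*

*Proof.* The supply $R$ forces $\mathsf{Go}_1$ at every reachable point. Together with a standard concept, it therefore implies $Y$, $Z$ and, by Lemma 4(a), $\mathsf{Done}$. Axiom (2) gives the first claim.

For the second, Lemma 1(a) lets us take a positive solution $H$. The names $O$ and $J$ occur on no right side. So making all other names full turns any model into a model, preserves $H$, and makes $R$ true. It follows that $H\sqsubseteq O\sqcap\Box^{e+2}J$.

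If $H\sqsubseteq F$, then $H\sqsubseteq\mathsf{Done}\sqcap Y\sqcap Z$ and we are finished. Otherwise let $\mathcal M$ be the tree of $H$. In it, $F$ is empty and $R$ holds at most at the root. Enlarge names as follows, evaluating all conditions in $\mathcal M$.

- If the root satisfies some $U_1\sqcap U_2$, make all control names full. Otherwise apply Lemma 4(b).
- Let $R$ consist of the root, and make $V$ full.
- Let $Z$ consist of the nodes satisfying some $\Box^kZ$.
- Let $Y$ consist of the nodes reachable in zero or more steps from a node satisfying a $Y$-form.

We check that all axioms except possibly (2) hold. The axiom $Z\sqsubseteq\Box Z$ holds because $\Box^kZ\sqsubseteq\Box^{k+1}Z$ in $\mathcal M$, and $\Box Z\sqsubseteq Z$ holds by (G). For $\Box Y\sqsubseteq Y$, suppose that $x$ is outside the new $Y$ while all its step-successors are inside. As $\mathcal M$ is a tree, each of them satisfies a $Y$-form. By (G), so does $x$, a contradiction. The remaining axioms are immediate.

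The root now satisfies $R\sqcap H$ but not $F$. Since $H$ is a solution, (2) must fail, necessarily at the root. So the root is in the new $\mathsf{Done}$, $Y$ and $Z$. Lemma 4(b) does not change $\mathsf{Done}$, so in $\mathcal M$ the root satisfies $\mathsf{Done}$ or some $U_1\sqcap U_2$. It also satisfies a $Y$-form and some $\Box^kZ$ in $\mathcal M$. By Lemma 2, these concepts subsume $H$. ∎

Let $\mathcal N_{e,n}$ be the line model with $O=\{0\}$, $J=\{2e+4\}$ and $I=\{2n+4\}$. The names $\mathsf{Err},Z,V$, the letter names and the $Q_s$ are full, and all other names are empty. Each axiom has a full right side or an empty left side, so this is a model of $\mathcal T_2$. Its point $0$ satisfies $H_{e,n'}$ iff $n'=n$. Hence the concepts $H_{e,0},H_{e,1},\dots$ are pairwise incomparable.

**Lemma 6** *Each $H_{e,n}$ is a solution. In each of $\mathcal{FLE}$, $\mathcal{ALE}$ and $\mathcal{ALEN}$, it is maximal iff $n\notin W_e$.*

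*Proof.* For any combs, $H_{e,n}$ is subsumed by the standard concept $\mathit{In}_{e,n}\sqcap U_1\sqcap U_2\sqcap Z$. Being positive, it is a solution.

If $n\in W_e$, use the combs and the model of Lemma 3(b). Make $Z,V$ full and $Y,R,F$ empty. This gives a model of $\mathcal T_2$ in which the standard concept above has an instance outside $\mathsf{Err}$. So $H_{e,n}$ is not maximal.

Conversely, suppose some solution strictly subsumes $H_{e,n}$. By Lemmas 1(b) and 5, some standard concept $S$ does too. Since $S$ holds at $0$ in $\mathcal N_{e,n}$, it has $P=U_1\sqcap U_2$ and $Y'=\Box^{n+2}I$. Thus $S\sqsubseteq\mathit{In}_{e,n}\sqcap U_1\sqcap U_2$, and strictness gives $S\not\sqsubseteq\mathsf{Err}$. By Lemma 3(a), $n\in W_e$. ∎

**Theorem 2** *Let $\mathcal L$ be $\mathcal{FLE}$ or $\mathcal{ALE}$. For every $e$, the maximal solutions of $\langle\mathcal L,R,D_e,\mathcal T_2\rangle$ are, up to equivalence, exactly the concepts $H_{e,n}$ with $n\notin W_e$.*

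*Proof.* By Lemma 6, it remains to show that any maximal solution $H$ is equivalent to some $H_{e,n}$. By Lemma 5, we may assume that $H$ is standard.

Suppose its $Y$-form is $\Box^mY$. Replacing this by $\Box^{m+1}Y$ gives a solution $H'$ that subsumes $H$. Take the line model with $Y=\{x\mid x\geq2m+2\}$, with $\mathsf{Go}_1,R,F$ empty, and with all other names full. It satisfies $\mathcal T_2$, and $0$ satisfies $H'$ but not $H$. This contradicts maximality. So the $Y$-form is $\Box^{n+2}I$ for some $n$.

Next suppose $H\not\sqsubseteq\mathsf{Err}$. Replacing $\Box^kZ$ by $\Box^{k+1}Z$ gives a solution $H''$ that subsumes $H$. In the tree of $H$, both $\mathsf{Err}$ and $F$ are empty. Make $\mathsf{Go}_1$ and $R$ empty, make $V$ full, and let $Z$ consist of the nodes of depth at least $2k+2$.

The axiom $Z\sqsubseteq\Box Z$ holds. Every other axiom that mentions a changed name has an empty left side or the right side $V$. So this is a model of $\mathcal T_2$. Its root satisfies $H''$ but not $\Box^kZ$, again contradicting maximality.

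Therefore $H\sqsubseteq H_{e,n}$, and maximality gives $H\equiv H_{e,n}$. ∎

## 8. Concept Difference and Concept Contraction

The same TBox settles the other two services. Note that $D_e\sqsubseteq R$, and that $D_e$ conflicts with $\neg V$.

**Theorem 3** *With respect to $\mathcal T_2$, each of the following sets equals $\{H_{e,n}\mid n\notin W_e\}$ up to equivalence:*

*(a) the difference $D_e-R$, in $\mathcal{FLE}$, $\mathcal{ALE}$ or $\mathcal{ALEN}$;*

*(b) the give-ups of the optimal contractions of $D_e$ against $\neg V$, in $\mathcal{ALE}$ or $\mathcal{ALEN}$.*

*Proof.* (a) We have $R\sqcap H\equiv D_e$ exactly when $H$ is an abductive solution that subsumes $D_e$. By Lemma 1(b), all such $H$ are equivalent to positive concepts, so we may work in $\mathcal{FLE}$. They form an upward closed subset of $SOL(R,D_e)$ that contains every $H_{e,n}$. Apply Theorem 2.

(b) The line model with $R=\{0\}$, $\mathsf{Go}_1$ full and all other names empty satisfies $\mathcal T_2$. Hence $R\sqcap\neg V$ is satisfiable, and every $G$ with $G\sqcap R\equiv D_e$ gives a contraction $\langle G,R\rangle$.

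Conversely, let $\langle G,K\rangle$ be a contraction. By Lemma 1(b), we may take $K$ positive. Suppose $K$ contains a name other than $R$ and $\mathsf{Go}_1$, or contains $R$ under a quantifier. By seriality, each instance of $K$ then reaches a point in $V$. So $K\sqsubseteq V$, which is impossible. It follows that $R\sqsubseteq K$, and hence
$$G\sqcap R\sqsubseteq G\sqcap K\equiv D_e\sqsubseteq G\sqcap R.$$
The give-ups are therefore exactly the concepts over which (a) maximizes. ∎

**Corollary 1** *Fix the TBox $\mathcal T_2$ and any service and DL covered by Theorem 2 or 3. Call a maximal solution, a member of the difference, or an optimal contraction an* optimal answer.

1. *Deciding whether a given answer is optimal is $\Pi^0_1$-complete. This also holds for abduction in $\mathcal{ALEN}$.*
2. *Deciding whether an optimal answer exists is $\Sigma^0_2$-complete.*
3. *No algorithm finds an optimal answer, and no computable function bounds its least size, even on instances where the optimal hypothesis, difference or give-up exists and is unique up to equivalence.*

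*Proof.* Being an answer is decidable, and so is being strictly better than another answer. This gives the upper bounds. Hardness in 1 follows because $H_{e,n}$, or $\langle H_{e,n},R\rangle$ for contraction, is optimal iff $n\notin W_e$. Hardness in 2 follows because $\{e\mid W_e\neq\mathbb N\}$ is $\Sigma^0_2$-complete (Soare, 1987).

For 3, take any Turing machine. Let $t\geq1$ be its running time on the empty input if it halts, and let $t=0$ otherwise. The set $\mathbb N\setminus\{t\}$ is r.e. uniformly in the machine: enumerate each positive number that is not the running time, and enumerate $0$ upon halting. Let $e$ be the resulting index. The unique optimum is $H_{e,t}$.

If $H\equiv H_{e,t}$, then $H^+\equiv H_{e,t}$ by Lemma 1(b). So $H^+$ holds at $0$ in $\mathcal N_{e,t}$ and fails there in $\mathcal N_{e,t+1}$. It therefore contains $I$, necessarily at depth $2t+4$. An algorithm or a size bound would thus bound $t$ and decide the halting problem. ∎

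**Remark 2** Decidability returns with full Boolean connectives. In $\mathcal{ALC}$, the concept $\neg C\sqcup D$ is the greatest solution for any potential match $C$, and $\preceq$ reduces to subsumption between such concepts. That answer merely restates the problem. The undecidability comes from requiring an explanation in a language without disjunction.

## 9. $\mathcal{ALN}$ with General TBoxes

General TBoxes alone do not cause undecidability. An $\mathcal{ALN}$ concept has only one position for each role path, and this keeps it within reach of tree automata.

**Theorem 4** *Let offers and hypotheses be in $\mathcal{ALN}$, and let any $\mathcal{ALCN}$ TBox be part of the input. Then $\preceq$ is decidable, and a faithful rational-valued penalty function is computable. Maximality of an abductive solution and existence of a maximal solution are decidable, and a maximal solution can be computed when there is one.*

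*Proof.* Let $\mathit{Cl}$ be the set of subconcepts of the input, and let $\Sigma$ be its signature. Let $m$ exceed $|\mathit{Cl}|$ and every number in the input. The *type* of a point is the set of members of $\mathit{Cl}$ it satisfies. For an $\mathcal{ALCN}$ concept $E$, let $\tau(E)$ be the set of types of its instances in models of the TBox. This set is computable.

We use the following *replacement* principle. Given a point $x$, create a new point with the same $\Sigma$-names. Give it, one for one, $\Sigma$-successors of the same types as those of $x$, taken from disjoint models of the TBox. The new point has the type of $x$, and the result is again a model.

Write an $\mathcal{ALN}$ concept $H$ as a conjunction of *atoms* ($\bot$, literals and number restrictions) and one concept $\forall r.H_r$ per role, with $H_r=\top$ by default. Call $H$ *bounded* if it uses only $\Sigma$ and numbers up to $m$.

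*Reduction to bounded concepts.* Define $H^\flat=\bot$ if $H$ is unsatisfiable. Otherwise delete the conjuncts on symbols outside $\Sigma$, and delete each $(\leq n\,r)$ with $n\geq m$. Lower the numbers above $m$ in at-least restrictions to $m$, and replace each $H_r$ by $H_r^\flat$. Then $H^\flat$ is bounded and $H\sqsubseteq H^\flat$.

We show $\tau(H^\flat)=\tau(H)$ by induction on depth. Let $x$ satisfy $H^\flat$. Then $H$ has some instance $y$. By replacement and induction, build a point of the type of $x$ whose $r$-successors satisfy $H_r$ for each $r\in\Sigma$. Copy all names and successors outside $\Sigma$ from $y$.

If the new point violates a number restriction of $H$ on $r$, it has at least $m$ $r$-successors, and $H$ permits some number of them that is at least $m$. Duplicate or delete successors to reach that number. When deleting, keep a witness for each true existential and each false universal restriction in $\mathit{Cl}$. The type is unchanged, and the point satisfies $H$.

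Whether $H$ is a solution depends only on $\tau(H)$. So every solution is subsumed by a bounded solution. Consequently, all quantifiers over hypotheses in the definitions of $\preceq$, maximality and existence may be restricted to bounded concepts.

*Definability.* A bounded concept is a finite conjunction of concepts $\forall w.\alpha$, where $w$ is a word of roles and $\alpha$ is one of finitely many atoms. It is thus a tuple of finite subsets of the tree of role words, one for each atom. Conjunction is componentwise union. By replacement:

- $\tau(H)$ and $\tau(H\sqcap\neg\alpha)$ are determined by $\alpha$, the top-level atoms of $H$, and the sets $\tau(H_s)$ for $s\in\Sigma$;
- $\tau(H\sqcap\exists r.E)$ is determined by those atoms and sets, together with $r$ and $\tau(H_r\sqcap E)$.

Hence a finite bottom-up tree automaton, reading $H$ with the node $w$ marked, computes $\tau(H\sqcap\exists w.\neg\alpha)$. Its transitions can be computed by keeping a representative for each reachable state. The computed set is empty iff $H\sqsubseteq\forall w.\alpha$.

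Properties recognized by finite tree automata are effectively definable in the weak monadic second-order theory of finitely many successors, and that theory is decidable (Thatcher & Wright, 1968; Doner, 1970). Now $H\sqsubseteq H'$ says that $H\sqsubseteq\forall w.\alpha$ for every conjunct of $H'$, so it is definable there. All three decision problems thus become sentences of a decidable theory. A maximal solution, if one exists, is found by enumeration. Proposition 1 gives the penalty function. ∎

## 10. Conclusion

We have located a limit of abduction-based matchmaking with general TBoxes. In $\mathcal{ALN}$, offers can be ranked faithfully, and most general hypotheses can be found whenever they exist. In $\mathcal{FLE}$ and $\mathcal{ALE}$ neither task is computable, even over a fixed TBox with two roles. A matchmaker for these DLs must restrict its TBoxes, restrict its hypotheses, or accept a weaker criterion such as irreducibility.

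The negative results use general TBoxes, and do not concern acyclic ones or length-minimal hypotheses. We leave open the exact complexity of the problems in Theorem 4. We also leave open faithful ranking and the existence problem for maximal abduction in $\mathcal{ALEN}$.
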